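# The Sample Complexity of Semiparametrically Efficient Off-Policy Evaluation in Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much data is needed to attain the semiparametric efficiency bound for off-policy evaluation in a linear Markov decision process (MDP). Xie, Yang and Zhang (2023) attained this bound asymptotically, for a fixed MDP and under rate conditions on nuisance estimates. We prove a finite-sample version with leading constant one. It requires no nuisance rate, and the feature dimension $d$ may be of order $n/\log^2 n$. Under good coverage and nondegenerate noise, the best worst-case ratio of the mean squared error to the efficiency bound is $1+\Theta(\min\{1,|\mathcal S|(d+|\mathcal A|)/n\})$ on finite spaces. For $\alpha$-Hölder models on $[0,1]^k$ it is $1+\Theta((d/n)^{2\alpha/(2\alpha+k)})$. The lower bounds apply to all estimators. We also give confidence intervals with a finite-sample bound on their coverage error.

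## 1. Introduction

Off-policy evaluation (OPE) asks for the value of one policy from data logged under another. In a linear MDP, mean rewards and transition probabilities are linear in $d$ known features. The value can then be estimated with an error bound free of the number of states (Duan & Wang, 2020; Min et al., 2021).

Xie et al. (2023) found the smallest asymptotic variance $\mathcal V$ of a regular estimator in this model, and their Theorem 4.1 gives an estimator attaining it. That theorem fixes the MDP as $n\to\infty$. Among other conditions, it assumes an $o_p(n^{-1/4})$ error for the transition estimate and an $o_p(n^{-1/2})$ approximation of a functional of the behavior distribution. Linear MDPs, however, are meant for problems with many states and features. This raises the following question:

> *How large must the sample be, in terms of the numbers of features, states and actions, before the efficiency bound can be attained?*

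Our contributions are as follows.

- **Sharp sample complexity.** We find the order of the minimax excess over the efficiency bound on finite and continuous state spaces (Theorems 3.2 and 3.3). In the finite case, about $d\log^2 n$ samples suffice to come within a constant factor of the bound. Beyond that point, a factor $1+\epsilon$ costs $\Theta(|\mathcal S|(d+|\mathcal A|)/\epsilon)$ samples.
- **Efficient estimation in high dimension.** We construct an estimator whose mean squared error is at most $(\mathcal V/n)\{1+O(\mathcal E_n+d/n)\}$ under good coverage, where $\mathcal E_n$ is the squared error of arbitrary pilot estimates (Theorem 4.1). It is root-$n$ consistent whatever the pilots are, and efficient if $\mathcal E_n\to0$ at any speed.
- **Inference.** We prove a Berry–Esseen bound for the studentized estimator in the same range of dimensions (Theorem 5.1).

### 1.1. Additional Related Work

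**Efficient OPE.** Kallus & Uehara (2022) treat unrestricted MDPs. Hao et al. (2021) prove asymptotic normality of linear fitted Q-evaluation, and van der Laan et al. (2025) develop efficiency theory under restrictions on the Q-function alone. The finite-sample bounds of Duan & Wang (2020), Min et al. (2021) and Amortila et al. (2026) do not have the linear-MDP efficiency bound as their leading term.

**Finite-sample semiparametrics.** Robins & Ritov (1997) showed that efficiency bounds need not be attainable uniformly. The closest result of this kind is due to Mou et al. (2022), for contextual bandits with known propensities. Their lower bounds hold up to constant factors, and they leave second-order lower bounds with the exact first-order constant to future work. Our lower bounds have that form. Dalalyan et al. (2006) obtained second-order minimax results for shift estimation.

**Ideas we borrow.** Weights that exactly balance known mixing proportions are standard for mixtures (Maiboroda & Sugakova, 2012), and Ma & Wang (2012) derived efficient estimators in that setting. Our reward term is feasible generalized least squares (Carroll, 1982). Fitting different nuisances on different folds follows Newey & Robins (2018). Fresh samples in each fitted iteration appear in Munos & Szepesvári (2008).

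## 2. Preliminaries

**Linear MDPs.** The spaces $\mathcal S,\mathcal A$ are standard Borel, $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. Write $x=(s,a)$. The known feature $\phi(x)$ lies in the probability simplex of $\mathbb R^d$. Given $x$, the reward $r\in[0,1]$ and the next state $s'$ are independent, with
$$\mathbb E[r\mid x]=\phi(x)^\top\omega,\qquad P(\mathrm ds'\mid x)=\phi(x)^\top\nu(\mathrm ds').$$
Put $\varepsilon=r-\phi(x)^\top\omega$ and $\Omega(x)=\operatorname{var}(r\mid x)$. We do not impose the norm constraints of Assumption 3.2 in Xie et al. (2023).

**Data and coverage.** We observe $n$ i.i.d. triples $O_i=(x_i,r_i,s_i')$, where $x_i$ has an unknown law $\mu$. We assume that $\Sigma=\mathbb E[\phi\phi^\top]$ is invertible, and write
$$\|a\|_\Sigma^2=a^\top\Sigma a,\qquad \|a\|_*^2=a^\top\Sigma^{-1}a,\qquad D=\sup_x\|\phi(x)\|_*^2 .$$
Then $d\le D\le1/\underline\sigma$, where $\underline\sigma$ is the least eigenvalue of $\Sigma$. The good-coverage regime $\underline\sigma\asymp1/d$ of Xie et al. (2023) thus has $D\asymp d$.

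Let $p$ be the law of $s'$. Since $\mathbb E[\phi\,1\{s'\in B\}]=\Sigma\nu(B)$, the law $P(\cdot\mid x)$ has $p$-density
$$\varrho(x,s')=\phi(x)^\top\Sigma^{-1}\mathbb E[\phi\mid s']\le D .$$

**The policy value.** The target policy $\pi$ and its initial distribution are known. Let $\phi_\pi(s)$ be the mean feature at $s$ under $\pi$, and let $\Phi$ be its mean under the initial distribution. Set $A=\int\nu(\mathrm ds')\phi_\pi(s')^\top$.

Let $\mathcal C$ be the closed convex hull of the features. Since $A^\top\phi(x)=\mathbb E[\phi_\pi(s')\mid x]$,
$$A^\top f\in\mathcal C,\qquad \|f\|_*^2\le D,\qquad f^\top\omega\in[0,1]\qquad(f\in\mathcal C).\tag{1}$$
So $\theta=\sum_{t\ge0}(\gamma A)^t\omega$ and $u=\sum_{t\ge0}(\gamma A^\top)^t\Phi$ are well defined, and $u/H\in\mathcal C$. The value function is $V=\phi_\pi^\top\theta\in[0,H]$, and the estimand is $v=\Phi^\top\theta$.

**The efficiency bound.** Define
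$$\Gamma=\int\frac{\phi\phi^\top}{\Omega}\,\mathrm d\mu,\qquad \Delta(s')=\int\frac{\phi\phi^\top}{\varrho(\cdot,s')}\,\mathrm d\mu ,\tag{2}$$
and, when these are finite,
$$\begin{gathered}\lambda=\Big(\int\Delta^{-1}\mathrm dp\Big)^{-1}\int\gamma V\Delta^{-1}u\,\mathrm dp,\qquad b=\gamma Vu-\lambda,\qquad \beta=\Delta^{-1}b,\\ h_1(x)=\frac{\phi(x)^\top\Gamma^{-1}u}{\Omega(x)},\qquad h_2(x,s')=\frac{\phi(x)^\top\beta(s')}{\varrho(x,s')}.\end{gathered}\tag{3}$$
Note that $\int\beta\,\mathrm dp=0$, so $\mathbb E[h_2\mid x]=0$.

**Theorem 2.1** (Xie et al., 2023, Theorem 3.4, with base measure $p$). *In their model, the efficient influence function and efficiency bound for $v$ are*
$$\psi=h_1\varepsilon+h_2,\qquad \mathcal V=\mathbb E\psi^2=u^\top\Gamma^{-1}u+\int b^\top\Delta^{-1}b\,\mathrm dp.\tag{4}$$

Our proofs use (4) only as the definition of $\psi$ and $\mathcal V$. We call an estimator *efficient* if it is asymptotically linear with influence function $\psi$.

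## 3. The Price of Efficiency in Linear MDPs

The matrices (2) involve division by $\Omega$ and $\varrho$. For finite-sample statements we quantify their nondegeneracy by a constant $\kappa\ge10$.

**Assumption 3.1.** For $(\mu\otimes p)$-almost every $(x,s')$, we have $\Omega(x)\ge1/\kappa$ and $1/\kappa\le\varrho(x,s')\le\kappa$.

Every finite MDP for which (2) is finite satisfies this for some $\kappa$. Throughout, $c,C,C_1$ are positive constants depending only on $(\gamma,\kappa)$, and also on $(\alpha,k)$ in Theorem 3.3. The values of $c$ and $C$ may change from line to line.

For a class $\mathcal F$ of OPE problems, define the *minimax excess risk*
$$\mathcal R_n(\mathcal F)=\inf_{\widehat v}\ \sup_{\mathcal F}\ \frac{n\,\mathbb E(\widehat v-v)^2}{\mathcal V}\ -\ 1 .$$
Each problem is compared with its own efficiency bound. The estimator may use the feature map, the target policy and its initial distribution.

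For finite $\mathcal S,\mathcal A$, let $\mathcal F_{\rm fin}$ consist of the problems with at most $d$ features such that:

- Assumption 3.1 holds and $D\le\kappa d$;
- each $\mu(s,a)$ is either zero or at least $1/(\kappa|\mathcal S||\mathcal A|)$.

**Theorem 3.2.** *Suppose $|\mathcal S|\ge C_1$, $|\mathcal A|\ge2$, $2\le d\le|\mathcal S||\mathcal A|$ and $n\ge C_1d\log^2n$, with $n\ge4$. Then*
$$c\min\Big\{1,\frac{|\mathcal S|(d+|\mathcal A|)}n\Big\}\ \le\ \mathcal R_n(\mathcal F_{\rm fin})\ \le\ C\min\Big\{1,\frac{|\mathcal S|(d+|\mathcal A|)}n\Big\}.$$

In this range, the efficiency bound is therefore uniformly attainable if and only if $|\mathcal S|(d+|\mathcal A|)=o(n)$. The two terms count the parameters in $\nu$ and in $\Omega$. Linearity removes $|\mathcal S|$ from the rate of estimation, but it does not remove it from the sample size needed for the optimal constant.

Xie et al. (2023) list the extension of their estimator to continuous spaces as an open direction. Let $\mathcal S=[0,1]^k$ and $\alpha\in(0,1]$. Let $\mathcal F_\alpha$ consist of the problems with at most $d$ features such that:

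- Assumption 3.1 holds and $D\le\kappa d$;
- for $\mu$-almost every $x$, the function $\varrho(x,\cdot)$ is $\alpha$-Hölder with constant $\kappa$ on the support of $p$;
- for each action $a$ of positive probability, $\Omega(\cdot,a)$ is $\alpha$-Hölder with constant $\kappa$, and $\mu(\cdot\times\{a\})$ has Lebesgue density at least $1/(\kappa|\mathcal A|)$.

**Theorem 3.3.** *Suppose $4\le|\mathcal A|\le d$ and $n\ge C_1d\log^2n$, with $n\ge4$. Then*
$$c\,(d/n)^{2\alpha/(2\alpha+k)}\le\mathcal R_n(\mathcal F_\alpha)\le C\,(d/n)^{2\alpha/(2\alpha+k)}.$$

Any positive smoothness thus suffices for efficiency, even when $d$ is of order $n/\log^2n$. Both lower bounds hold even if $\mu$ is known, and they are proved in Appendix A. The upper bounds are attained by the estimator of the next section.

## 4. Efficient Estimation in High Dimension

Let $n=4m$. Discarding at most three observations changes our risk ratios by only $O(1/n)$. Split the data into folds $\mathcal D_1,\dots,\mathcal D_4$ of size $m$. Put $L=\lceil8H\log n\rceil$, and within each fold fix disjoint batches $B_1,\dots,B_L$ of sizes
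$$m_t=\Big\lfloor\frac m2\Big((1-\gamma)\gamma^{L-t}+\frac1L\Big)\Big\rfloor .$$
Write $\mathbb E_B$ for the average over a set $B$ of observations, $\mathbb E_j=\mathbb E_{\mathcal D_j}$ and $\Sigma_B=\mathbb E_B[\phi\phi^\top]$.

**Algorithm 1** (Balanced estimator)

1. On $\mathcal D_1$, start from $u_0=0$ and iterate
$$u_t=\Phi+\gamma\,\mathbb E_{B_t}[\phi_\pi(s')\phi^\top]\,\Sigma_{B_t}^{-1}u_{t-1}.$$
Set $\widehat u=u_L$, and let $\widehat p$ be the empirical law of the next states in $\mathcal D_1$.
2. On $\mathcal D_2$, start from $\theta_0=0$ and iterate
$$\theta_t=\Sigma_{B_t}^{-1}\mathbb E_{B_t}\big[\phi\,\{r+\gamma\phi_\pi(s')^\top\theta_{t-1}\}\big].$$
Set $\widehat\theta=\theta_L$ and $\widehat V=\phi_\pi^\top\widehat\theta$.
3. On $\mathcal D_3$, compute any pilot estimates $\widehat\Omega,\widehat\varrho$ and clip them to $[1/\kappa,\kappa]$.
4. On $\mathcal D_4$, form
$$\widehat\Gamma=\frac1m\sum_{i\in\mathcal D_4}\frac{\phi(x_i)\phi(x_i)^\top}{\widehat\Omega(x_i)},\qquad\widehat\Delta(s')=\frac1m\sum_{i\in\mathcal D_4}\frac{\phi(x_i)\phi(x_i)^\top}{\widehat\varrho(x_i,s')}.$$
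Define $\widehat\lambda,\widehat b,\widehat\beta,\widehat h_1,\widehat h_2$ by substituting all these estimates into (3). Compute
$$\widetilde v^{(1)}=(\Phi-\widehat u)^\top\widehat\theta+\widehat\lambda^\top\mathbf 1_d+\mathbb E_4\big[\widehat h_1(x)\,r+\widehat h_2(x,s')\big].$$
5. Average over the four cyclic rotations of the folds to obtain $\widetilde v$. Set $\widetilde v=0$ if a required inverse does not exist. Let $\widehat v$ be $\widetilde v$ clipped to $[0,H]$.

The matrix $\widehat\Delta$ is needed only at observed next states, so no integration over $\mathcal S$ is required.

Two choices remove the rate conditions. First, $\widehat\Gamma$ and $\widehat\Delta$ use the *evaluation* fold, whereas Xie et al. (2023) use the training folds. This gives the exact identities
$$\mathbb E_4[\widehat h_1\phi]=\widehat u,\qquad \mathbb E_4[\widehat h_2(\cdot,s')\phi]=\widehat b(s')\quad\text{for every fixed }s',\tag{5}$$
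so the pilots cause no bias. Second, $\widehat u$ and $\widehat\theta$ are independent and almost unbiased. The product of their errors then has order $\|u\|_*\sqrt D/n$, where the Cauchy–Schwarz inequality would give $\|u\|_*D/n$. This allows dimensions beyond $\sqrt n$.

We measure the pilots by
$$\mathcal E_n=\frac1{\|u\|_*^2}\,\mathbb E\Big[\int h_1^2(\widehat\Omega-\Omega)^2\mathrm d\mu+\iint h_2^2(\widehat\varrho-\varrho)^2\mathrm d\mu\,\mathrm dp\Big],\qquad\delta_n=\mathcal E_n+\frac Dn.$$
By Lemma A.1, $\mathcal E_n\le C$ for all pilots.

**Theorem 4.1.** *Suppose Assumption 3.1 holds and $n\ge C_0D\log^2n$, where $C_0$ depends only on $\gamma$. There is an event $\mathcal G$, determined by $X=(x_1,\dots,x_n)$ and of probability at least $1-n^{-8}$, such that the following hold for all pilots.*

*(a) On $\mathcal G$, $|\mathbb E[\widetilde v\mid X]-v|\le Hn^{-16}$.*

*(b) $\mathbb E\big[1_{\mathcal G}\{\sqrt n(\widetilde v-v)-n^{-1/2}\sum_i\psi(O_i)\}^2\big]\le C\mathcal V\delta_n$.*

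*(c) $n\,\mathbb E(\widehat v-v)^2\le\mathcal V\,(1+C\delta_n)$.*

The proof is in Appendix B. For a fixed MDP, we recover the conclusion of Theorem 4.1 of Xie et al. (2023) from consistency alone.

**Corollary 4.2.** *Fix an MDP for which (2) is finite $p$-almost everywhere. Suppose the pilots before clipping satisfy*
$$\mathbb E\iint\min\{1,|\widehat\Omega-\Omega|+|\widehat\varrho-\varrho|\}\,\mathrm d\mu\,\mathrm dp\to0.$$
*Under Assumption 3.1, $\widetilde v$ is efficient. Without that assumption, it is efficient if the clipping level $\kappa_n$ tends to infinity slowly enough.*

For Theorems 3.2 and 3.3 we use histogram pilots, based on a partition $\mathcal S_1,\dots,\mathcal S_J$ of $\mathcal S$. For $s'\in\mathcal S_j$, take
$$\widehat\varrho(x,s')=\frac{\phi(x)^\top\Sigma_{\mathcal D_3}^{-1}\,\mathbb E_3[\phi\,1_{\mathcal S_j}]}{\mathbb E_3[1_{\mathcal S_j}]},$$
where the indicator is evaluated at the observed next state. On $\mathcal S_j\times\{a\}$, take $\widehat\Omega$ to be the mean squared reward residual in that cell. The residuals come from least squares on $\mathcal D_3$, with fitted values clipped to $[0,1]$. Undefined pilot values are set to 1.

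**Proposition 4.3.** *In the setting of Theorem 4.1, suppose each $\mathcal S_j\times\{a\}$ has $\mu$-mass zero or at least $1/(\kappa J|\mathcal A|)$. Suppose also that, outside null sets, $\varrho(x,\cdot)$ and $\Omega(\cdot,a)$ vary by at most $\epsilon$ on each $\mathcal S_j$. Then the histogram pilots satisfy*
$$\mathcal E_n\le C\{\epsilon^2+J(D+|\mathcal A|)/n\}.$$

## 5. Confidence Intervals

From the first rotation, compute the plug-in variance estimate
$$\widehat{\mathcal V}=\widehat u^\top\widehat\Gamma^{-1}\widehat u+\int\widehat b^\top\widehat\Delta^{-1}\widehat b\,\mathrm d\widehat p .$$

**Theorem 5.1.** *Under the conditions of Theorem 4.1, with $F_{\mathcal N}$ the standard normal distribution function,*
$$\sup_y\Big|\mathbb P\Big(\sqrt n(\widetilde v-v)\le y\,\widehat{\mathcal V}^{1/2}\Big)-F_{\mathcal N}(y)\Big|\le C\delta_n^{1/3}.$$

The Wald interval $\widetilde v\pm y(\widehat{\mathcal V}/n)^{1/2}$ therefore has coverage $2F_{\mathcal N}(y)-1+O(\delta_n^{1/3})$. The proof is in Appendix B.6.

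## 6. Concluding Remarks

We have given a finite-sample, high-dimensional version of efficient OPE in linear MDPs and shown that its excess risk has the optimal order. Our minimax statements take the worst case over feature maps, and particular maps may need fewer samples. We have not optimized the dependence on $\gamma$ and $\kappa$, or the logarithms in the minimal sample size. The extension to a single dependent trajectory remains open.

## A. Efficiency Theory in Finite Samples

### A.1. Properties of the Influence Function

**Lemma A.1.** *Parts (i) and (iii) hold under Assumption 3.1. Part (ii) holds whenever (2) is finite.*

*(i) We have $\|u\|_*\ge1$ and $\|u\|_*^2/\kappa\le\mathcal V\le C\|u\|_*^2$. Almost everywhere,*
$$\|\Gamma^{-1}u\|_\Sigma+\|\beta(s')\|_\Sigma\le C\|u\|_*,\qquad\int\{h_1^2+h_2(\cdot,s')^2\}\,\mathrm d\mu\le C\|u\|_*^2,\qquad h_1^2+h_2^2\le CD\|u\|_*^2.$$

*(ii) Let $g_1(x)$ and $g_2(x,s')$ be bounded. Suppose $\int g_1\phi\,\mathrm d\mu=u$ and $\int g_2(\cdot,s')\phi\,\mathrm d\mu=\gamma V(s')u-\lambda'$ for a fixed vector $\lambda'$ and $p$-almost every $s'$. Then $\mathbb E[(g_1\varepsilon+g_2)\psi]=\mathcal V$, and hence $\mathcal V\le\mathbb E(g_1\varepsilon+g_2)^2$.*

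*(iii) For small $|\tau|$, tilt the reward law by $1+\tau h_1\varepsilon$ and the transition law by $1+\tau h_2$. For $\mu$-almost every $x$, the tilted laws are linear with parameters $\omega_\tau=\omega+\tau\Gamma^{-1}u$ and $\nu_\tau=\nu+\tau\beta p$. Let $A_\tau$ be the corresponding matrix. The derivatives $\dot v_t=\partial_\tau\{\gamma^t\Phi^\top A_\tau^t\omega_\tau\}|_{\tau=0}$ satisfy*
$$\sum_{t\ge0}\dot v_t=\mathcal V,\qquad|\dot v_t|\le C(t+1)\gamma^t\sqrt D\,\|u\|_*.$$

*Proof.* (i) We have $H=\mathbf 1_d^\top u\le\|\mathbf 1_d\|_\Sigma\|u\|_*=\|u\|_*$. The matrices $\Gamma$, $\Delta(s')$ and $(\int\Delta^{-1}\mathrm dp)^{-1}$ lie between $\Sigma/\kappa$ and $\kappa\Sigma$. Any such symmetric matrix $M$ satisfies
$$\|M^{-1}a\|_\Sigma\le\kappa\|a\|_*,\qquad\|Ma\|_*\le\kappa\|a\|_\Sigma.\tag{6}$$
Thus $\|\lambda\|_*\le\kappa^2H\|u\|_*$. The remaining claims follow from (3), (4) and $|\phi^\top a|\le\sqrt D\|a\|_\Sigma$.

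(ii) Cross terms vanish because $\mathbb E[\varepsilon\mid x,s']=0$. What remains is
$$u^\top\Gamma^{-1}u+\int(\gamma Vu-\lambda')^\top\beta\,\mathrm dp,$$
which equals $\mathcal V$ since $\int\beta\,\mathrm dp=0$. The inequality follows by Cauchy–Schwarz.

(iii) The tilted parameters come from $h_1\Omega=\phi^\top\Gamma^{-1}u$ and $h_2\varrho=\phi^\top\beta$. With $\dot A=\int\beta\phi_\pi^\top\mathrm dp$,
$$\dot v_t=\gamma^t\Big\{\Phi^\top A^t\Gamma^{-1}u+\sum_{j<t}\Phi^\top A^j\dot AA^{t-1-j}\omega\Big\}.$$
By (1) and (i), each summand is at most $C\sqrt D\|u\|_*$ in absolute value. Summing over $t$ gives $u^\top\Gamma^{-1}u+\gamma u^\top\dot A\theta=\mathcal V$. ∎

### A.2. Two Small Models

The hard instances consist of many copies of a small model. Each small model contains two *twins*, which can be exchanged without changing the value.

**Reward model.** There is one feature $\phi\equiv1$, and the next state is constant. The law $\mu$ is uniform on two pairs, which are the twins. The parameter is a pair of positive reward laws on $\{0,\frac12,1\}$ with equal means. At the starting point indexed by $\eta$, the two laws give mass $(1\pm\eta)/3$ to $\frac12$ and split the rest equally between 0 and 1.

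**Transition model.** There are two features. The law $\mu$ is uniform on three pairs with features $e_1,e_2,(e_1+e_2)/2$, and rewards are Bernoulli. There are three next states $z$, with
$$\phi_\pi(1)=\phi_\pi(2)=\Phi=e_1,\qquad\phi_\pi(3)=e_2.$$
The twins are the next states 1 and 2. The parameter consists of $\omega\in(0,1)^2$ and two positive probability vectors $\nu_1,\nu_2$. The starting point indexed by $\eta$ is
$$\omega=(\tfrac23,\tfrac13),\qquad\nu_1=\tfrac13(1+\eta,1-\eta,1),\qquad\nu_2=\tfrac13(1,1,1).$$

**Lemma A.2.** *Each small model contains a family of observation laws $q_{t,\eta}$, positive on a fixed finite set and smooth in $(t,\eta)$ near the origin, such that:*

*(a) $\partial_t\log q_{t,\eta}=\psi_{t,\eta}$ and $\partial_tv_{t,\eta}=\mathcal V_{t,\eta}$;*

*(b) changing the sign of $\eta$ exchanges the twins and leaves $\omega,A,V,u,v,\lambda,\mathcal V$ unchanged;*

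*(c) at the origin, $\partial_\eta\psi_{t,\eta}$ is a nonconstant function of the observation.*

*Proof.* The tilt in Lemma A.1(iii) stays within each model. Its velocity at $\tau=0$ is a smooth vector field on the parameter set, which is open in a finite-dimensional affine space. Let $q_{t,\eta}$ be the law reached by following this field for time $t$ from the starting point indexed by $\eta$. Smooth dependence on initial conditions gives smoothness, and Lemma A.1(iii) gives (a).

Exchanging the twins preserves the quantities in (b) and permutes $h_1,h_2$ accordingly. It therefore commutes with the flow. It also maps the starting point $\eta$ to the starting point $-\eta$, which proves (b).

For (c), set $t=0$. In the reward model, $\psi=H(1\pm\eta/2)\varepsilon$ on the two twins, so the claim is immediate.

In the transition model, $h_1\varepsilon$ does not depend on $\eta$. By (3), the function $h_2(x,1)P(1\mid x)$ is linear in $\phi(x)$, and $P(1\mid x)=(1+\eta\phi_1(x))/3$. Differentiating at $\eta=0$ shows that
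$$\partial_\eta h_2(x,1)+h_2(x,1)\phi_1(x)$$
is linear in $\phi(x)$. Constants are linear in $\phi$, so it suffices to show that the second summand is not.

At $\eta=0$ we have $h_2(x,1)=\frac\gamma9\phi(x)^\top\Sigma^{-1}u$, with $u=e_1+\gamma H(\frac23,\frac13)^\top$. Its three values have the form $y_1,y_2,(y_1+y_2)/2$. Here $y_1\ne y_2$, because $u$ is not proportional to $\Sigma\mathbf 1_2=(\frac12,\frac12)^\top$. The product with $\phi_1$ takes the values $y_1,0,(y_1+y_2)/4$. This is linear in $\phi$ only if $y_1=y_2$. ∎

### A.3. Information Lost to Hidden Signs

**Lemma A.3.** *Fix either small model and a sufficiently small $t_0\in(0,1]$. There are $c,K_0>0$, depending only on $(\gamma,t_0)$, with the following property. Let $K,n\ge K_0$ and $\eta=t_0\min\{1,K/n\}^{1/2}$. For $|t|\le t_0$ and $\sigma\in\{\pm1\}^K$, observe $n$ i.i.d. pairs $(\ell,O)$, where $\ell$ is uniform on $[K]$ and $O\mid\ell\sim q_{t,\sigma_\ell\eta}$. Then every estimator, possibly randomized, satisfies*
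$$\sup_{t,\sigma}\frac{n\,\mathbb E_{t,\sigma}(\widehat v-v_{t,\eta})^2}{\mathcal V_{t,\eta}}\ge1+c\min\{1,K/n\}.$$

*Proof.* Make $\sigma$ uniform, and let $I(t)$ be the Fisher information of the resulting mixture. If $\sigma$ were known, the score would be $W=\sum_i\psi_{t,\sigma_{\ell_i}\eta}(O_i)$. The mixture score is $\mathbb E[W\mid\text{data}]$, so
$$I(t)=n\mathcal V_{t,\eta}-\mathbb E\operatorname{var}(W\mid\text{data}).\tag{7}$$
The signs are independent given the data. The last term is therefore a sum of $K$ equal contributions.

Fix one label and condition on the number $N$ of observations that carry it. Let $\Lambda_\pm$ be their likelihoods under $q_\pm=q_{t,\pm\eta}$. Put $f=\psi_{t,\eta}-\psi_{t,-\eta}$ and $Y=\sum_{i\le N}f(O_i)$. Summing over the possible outcomes, the contribution of this label is
$$\frac12\sum\frac{\Lambda_+\Lambda_-}{\Lambda_++\Lambda_-}Y^2\ \ge\ \frac14\Big(\sum\sqrt{\Lambda_+\Lambda_-}\,|Y|\Big)^2=\frac14a^{2N}\big(\mathbb E_{\bar q}|Y|\big)^2 .$$
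The inequality is Cauchy–Schwarz. Here $a=\sum_o\sqrt{q_+(o)q_-(o)}$, and under $\mathbb E_{\bar q}$ the observations are i.i.d. from $\bar q=\sqrt{q_+q_-}/a$.

By smoothness and positivity, $a\ge e^{-C\eta^2}$ and $\min_o\bar q(o)\ge c$. By Lemma A.2(c), there are two outcomes $o,o'$ with $|f(o)-f(o')|\ge c\eta$, uniformly in $|t|\le t_0$. Let $O_i'$ be independent copies of the $O_i$, and put $U_i=f(O_i)-f(O_i')$. These variables are symmetric, so Khintchine's inequality gives
$$\mathbb E_{\bar q}|Y|\ge\tfrac12\mathbb E\Big|\sum_iU_i\Big|\ge c\,\mathbb E\Big(\sum_iU_i^2\Big)^{1/2}\ge c\sqrt N\,\mathbb E|U_1|\ge c\sqrt N\eta .$$

Now $N\sim\mathrm{Bin}(n,1/K)$. Size-biasing and Jensen's inequality give
$$\mathbb E[Ne^{-C\eta^2N}]\ge\frac nKe^{-C\eta^2(1+n/K)}\ge\frac{cn}K .$$
Hence (7) yields $I(t)\le n\mathcal V_{t,\eta}-c_1n\eta^2$ for a constant $c_1>0$.

Apply Lemma C.2 with $w(t)=t_0^{-1}\cos^2(\pi t/2t_0)$, for which $\int w'^2/w=\pi^2/t_0^2$. Put $\bar{\mathcal V}=\int\mathcal V_{t,\eta}w(t)\,\mathrm dt\le C$, and let $R$ be the supremum in the statement. The value does not depend on $\sigma$, so Lemma A.2(a) gives
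$$\frac{R\,\bar{\mathcal V}}n\ge\frac{\bar{\mathcal V}^2}{n\bar{\mathcal V}-c_1n\eta^2+\pi^2/t_0^2}.$$
Since $n\eta^2=t_0^2\min\{n,K\}$, a large $K_0$ ensures $\pi^2/t_0^2\le c_1n\eta^2/2$. Thus $R\ge1+c_1\eta^2/(2\bar{\mathcal V})$. ∎

### A.4. Lower Bounds in Theorems 3.2 and 3.3

We realize the experiment of Lemma A.3 inside the relevant class. Take $t_0$ so small that all reward variances at logged pairs exceed $1/10$, and that all transition probabilities of the transition model lie in $\frac13[0.9,1.1]$.

**Copies of the reward model.** Let $K=\lfloor|\mathcal S||\mathcal A|/2\rfloor$. Keep $\phi\equiv1$ and a constant next state. Let $\mu$ be uniform on $2K$ pairs, arranged as $K$ sets of twins. Give the $\ell$-th set the reward laws of $q_{t,\sigma_\ell\eta}$.

Then $v=H\omega$ and $\mathcal V=H^2/\mathbb E[1/\Omega]$ agree with those of the small model, and the problem lies in $\mathcal F_{\rm fin}$. Lemma A.3 gives
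$$\mathcal R_n(\mathcal F_{\rm fin})\ge c\min\{1,|\mathcal S||\mathcal A|/n\}.\tag{8}$$

**Copies of the transition model.** Let a superscript $0$ refer to the small model. Take integers $G,J\ge1$ and use features in $\mathbb R^G\otimes\mathbb R^2$.

- The law $\mu$ is uniform on $3G$ pairs $(g,x)$, with features $e_g\otimes\phi^0(x)$.
- The reachable states are $(j,z)\in[J]\times[3]$.
- The target policy starts at $(1,1)$ and always plays a reserved action. Its feature at $(j,z)$ is $G^{-1}\mathbf 1_G\otimes\phi^0_\pi(z)$.
- Every other pair receives one of these features.

Rewards are Bernoulli, and
$$\omega=\mathbf 1_G\otimes\omega^0_{t,\eta},\qquad\nu(j,z)=\frac1J\sum_ge_g\otimes\nu^0_{t,\sigma_{gj}\eta}(z).$$
The label $\ell=(g,j)$ of an observation is uniform. Given this label, $(x,r,z)\sim q_{t,\sigma_\ell\eta}$. This is the experiment of Lemma A.3 with $K=GJ$.

By Lemma A.2(b), the indicator $1\{z=3\}$ evolves under the target policy as in the small model, with the same mean rewards. Hence
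$$v=v^0,\qquad V(j,z)=V^0(z),\qquad u=G^{-1}\mathbf 1_G\otimes u^0.$$
The functions $g_1=h_1^0(x)$ and $g_2=h^0_{2;t,\sigma_{gj}\eta}(x,z)$ satisfy the conditions of Lemma A.1(ii), with $\lambda'=G^{-1}\mathbf 1_G\otimes\lambda^0$. Thus $\mathcal V\le\mathcal V^0_{t,\eta}$, and the bound of Lemma A.3 applies to these problems. They also satisfy $\varrho\in[0.8,1.3]$ and $D\le1/\underline\sigma=3G$.

For Theorem 3.2, take
$$J=\lfloor|\mathcal S|/3\rfloor,\qquad G=\min\{\lfloor d/2\rfloor,\lfloor|\mathcal S|(|\mathcal A|-1)/3\rfloor\}\ge d/12 .$$
The construction lies in $\mathcal F_{\rm fin}$ and gives $\mathcal R_n(\mathcal F_{\rm fin})\ge c\min\{1,d|\mathcal S|/n\}$. Together with (8), this proves the lower bound.

For Theorem 3.3, take $G=\lfloor d/2\rfloor$ and $J=\lceil(n/d)^{k/(2\alpha+k)}\rceil$. Then
$$GJ/n\asymp J^{-2\alpha/k}\asymp(d/n)^{2\alpha/(2\alpha+k)}.$$
Draw the logged state uniformly from the cube, and let $g$ indicate which of $G$ equal slabs contains it. Let three equally likely actions represent $x$. The position within a slab is independent noise, and $\Omega(\cdot,a)$ is constant for each logged action.

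Place the states $(j,1),(j,2)$ in $\{s_1\le1/3\}$ and the states $(j,3)$ in $\{s_1\ge2/3\}$, at mutual distances at least $cJ^{-1/k}$. By smoothness and Lemma A.2(b), $\varrho(x,\cdot)$ varies by at most $C\eta\le Ct_0J^{-\alpha/k}$ within each of these two groups. It varies by at most 1 between them. For small $t_0$ its Hölder constant is therefore at most $\kappa$. The construction lies in $\mathcal F_\alpha$, and Lemma A.3 completes the proof. ∎

## B. Efficient Estimation and Inference

If $C_0$ is large, then
$$m_t\ge\frac n{16}\Big((1-\gamma)\gamma^{L-t}+\frac1L\Big)\ge\max\{4HD,\,120D\log n\},\qquad\gamma^L\le n^{-8}.\tag{9}$$
Let $\mathcal G$ be the event that $\frac12\Sigma\preceq\Sigma_B\preceq\frac32\Sigma$ for every batch and every fold $B$. Lemma C.1 and a union bound give $\mathbb P(\mathcal G^c)\le n^{-8}$. We write $\mathbb E_X$ for expectation given $X$. The outcomes $(r_i,s_i')$ remain independent under this conditioning.

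### B.1. The Two Iterations

**Lemma B.1.** *On $\mathcal G$,*
$$\mathbb E_X\widehat\theta=\sum_{t<L}(\gamma A)^t\omega,\qquad\mathbb E_X\widehat u=\sum_{t<L}(\gamma A^\top)^t\Phi,\tag{10}$$
$$\sup_s\mathbb E_X\{\widehat V(s)-V(s)\}^2\le\frac{CD}n,\qquad\sup_{i\ge0}\mathbb E_X\|(A^\top)^i(\widehat u-u)\|_*^2\le\frac{CD}n\|u\|_*^2 .\tag{11}$$
*Moreover, $Q=(\widehat u-u)^\top(I-\gamma A)(\widehat\theta-\theta)$ satisfies $\mathbb E_XQ^2\le CD\|u\|_*^2/n^2$.*

*Proof.* **Bounding $\widehat\theta$.** Each step uses a fresh batch, so $\theta_t=\omega+\gamma A\theta_{t-1}+\xi_t$ with martingale differences $\xi_t$. This gives the first part of (10).

Let $M_t=1+\sup_s\mathbb E_X(\phi_\pi(s)^\top\theta_t)^2$. The centered regression responses in batch $t$ are uncorrelated and have second moment at most $M_{t-1}$. Hence $\mathbb E_X\xi_t\xi_t^\top\preceq(2M_{t-1}/m_t)\Sigma^{-1}$. By (1) and (9),
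$$M_t\le1+H^2+\sum_{j=1}^t\gamma^{2(t-j)}\frac{2D}{m_j}M_{j-1}\le1+H^2+\tfrac12\max_{j<t}M_j .$$
By induction, $M_t\le4H^2$. Since $m_{L-j}\ge cn\gamma^j$, every fixed vector $a$ satisfies
$$\operatorname{var}_X(a^\top\widehat\theta)\le\frac Cn\sum_{j<L}\gamma^j\|(A^\top)^ja\|_*^2.\tag{12}$$
Take $a=\phi_\pi(s)$ and use (1). The bias is at most $H\gamma^L$, so the first part of (11) follows.

**Bounding $\widehat u$.** Similarly, $u_t=\Phi+\gamma A^\top u_{t-1}+\zeta_t$ with martingale differences
$$\zeta_t=\frac\gamma{m_t}\sum_{l\in B_t}\big\{\phi(x_l)^\top\Sigma_{B_t}^{-1}u_{t-1}\big\}\big\{\phi_\pi(s_l')-A^\top\phi(x_l)\big\}.$$
This gives the second part of (10). Put $N_t=\mathbb E_X\|u_t\|_*^2$. By (1), $\mathbb E_X\|(A^\top)^i\zeta_t\|_*^2\le2\gamma^2DN_{t-1}/m_t$ for all $i$. Therefore
$$\sup_i\mathbb E_X\|(A^\top)^i(u_t-\mathbb E_Xu_t)\|_*^2\le\sum_{j=1}^t\gamma^{2(t-j+1)}\frac{2D}{m_j}N_{j-1}.\tag{13}$$
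Since $\mathbb E_Xu_t=u-(\gamma A^\top)^tu$, we have
$$\|\mathbb E_Xu_t\|_*^2\le a_t:=2\|u\|_*^2+2H^2D\gamma^t.$$
Suppose $N_j\le2a_j$ for all $j<t$. Then $a_{j-1}\le\gamma^{-(t-j+1)}a_t$ and (9) bound the right side of (13) by $a_t$. So $N_t\le2a_t$ for all $t$.

At $t=L$, the right side of (13) is now at most
$$\frac{CD}n\sum_{j=1}^L\gamma^{L-j+1}a_{j-1}\le\frac{CD}n\big(\|u\|_*^2+DL\gamma^L\big)\le\frac{CD}n\|u\|_*^2 .$$
The squared bias is at most $H^2D\gamma^{2L}$ for every $i$, which completes (11).

**Bounding $Q$.** Given $X$, the vector $a=(I-\gamma A)^\top(\widehat u-u)$ is independent of $\widehat\theta$. Also $\|\mathbb E_X\widehat\theta-\theta\|_\Sigma\le H\gamma^L$. Conditioning on $a$ and using (12),
$$\mathbb E_XQ^2\le\frac Cn\sum_{j<L}\gamma^j\,\mathbb E_X\|(A^\top)^ja\|_*^2+H^2\gamma^{2L}\,\mathbb E_X\|a\|_*^2 .$$
The claim follows from (11). ∎

### B.2. The Weights

In this subsection, $\mathbb E_4$ averages over $x$ with $s'$ held fixed.

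**Lemma B.2.** *For both $q=p$ and $q=\widehat p$,*
$$\mathbb E\Big[1_{\mathcal G}\Big\{\mathbb E_4(\widehat h_1-h_1)^2+\int\mathbb E_4(\widehat h_2-h_2)^2\,\mathrm dq\Big\}\Big]\le C\|u\|_*^2\,\delta_n .$$

*Proof.* Define the following function of $s'$:
$$e=\|\widehat V\widehat u-Vu\|_*^2+\|\mathbb E_4[\phi h_2]-b\|_*^2+\mathbb E_4[h_2^2(\widehat\varrho-\varrho)^2].$$
We claim that
$$\mathbb E\Big[1_{\mathcal G}\int e\,\mathrm dq\Big]\le C\|u\|_*^2\delta_n.\tag{14}$$

The first term of $e$ is at most $2\widehat V^2\|\widehat u-u\|_*^2+2(\widehat V-V)^2\|u\|_*^2$. Given $X$, the function $\widehat V$ is independent of $(\widehat u,\widehat p)$, so (11) bounds this term.

For the other two terms, drop $1_{\mathcal G}$. They are independent of $\widehat p$, whose mean is $p$. Since $\int\phi h_2\,\mathrm d\mu=b$, the second term has mean at most $(D/m)\int h_2^2\,\mathrm d\mu$. The third contributes at most $\|u\|_*^2\mathcal E_n$. This proves (14).

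On $\mathcal G$, the matrices $\widehat\Gamma$, $\widehat\Delta(s')$ and $(\int\widehat\Delta^{-1}\mathrm d\widehat p)^{-1}$ satisfy (6) with $2\kappa$ in place of $\kappa$. Also, $\|\mathbb E_4[\phi f]\|_*^2\le\frac32\mathbb E_4f^2$ for every $f$. Put $\widetilde\beta=\widehat\Delta^{-1}(\gamma\widehat V\widehat u-\lambda)$. Because $\widehat\Delta\beta=\mathbb E_4[\phi h_2\varrho/\widehat\varrho]$,
$$\widehat\Delta(\widetilde\beta-\beta)=\gamma(\widehat V\widehat u-Vu)+\big(b-\mathbb E_4[\phi h_2]\big)+\mathbb E_4\Big[\phi h_2\frac{\widehat\varrho-\varrho}{\widehat\varrho}\Big].$$
Thus $\|\widetilde\beta-\beta\|_\Sigma^2\le Ce$. The definition of $\widehat\lambda$ gives
$$\widehat\beta=\widetilde\beta-\widehat\Delta^{-1}\Big(\int\widehat\Delta^{-1}\mathrm d\widehat p\Big)^{-1}\int\widetilde\beta\,\mathrm d\widehat p ,$$
and so
$$\|\widehat\beta-\beta\|_\Sigma^2\le C\Big\{e+\int e\,\mathrm d\widehat p+\Big\|\int\beta\,\mathrm d\widehat p\Big\|_\Sigma^2\Big\}.$$
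The last term has mean at most $C\|u\|_*^2/m$, because $\int\beta\,\mathrm dp=0$. The bound for $h_2$ now follows from (14) and
$$\widehat h_2-h_2=\{\phi^\top(\widehat\beta-\beta)+h_2(\varrho-\widehat\varrho)\}/\widehat\varrho .$$

For $h_1$, the corresponding identities are
$$\widehat\Gamma\big(\widehat\Gamma^{-1}\widehat u-\Gamma^{-1}u\big)=(\widehat u-u)+\big(u-\mathbb E_4[\phi h_1]\big)+\mathbb E_4\Big[\phi h_1\frac{\widehat\Omega-\Omega}{\widehat\Omega}\Big],$$
$$\widehat h_1-h_1=\{\phi^\top(\widehat\Gamma^{-1}\widehat u-\Gamma^{-1}u)+h_1(\Omega-\widehat\Omega)\}/\widehat\Omega .$$
The three terms in the first identity are bounded as in (14). ∎

### B.3. Proof of Theorem 4.1

**Part (a).** By (5) and $\nu(\mathcal S)=\mathbf 1_d$,
$$\begin{aligned}\mathbb E[\widetilde v^{(1)}\mid X,\mathcal D_1,\mathcal D_2,\mathcal D_3]&=(\Phi-\widehat u)^\top\widehat\theta+\widehat\lambda^\top\mathbf 1_d+\widehat u^\top\omega+\int\widehat b^\top\mathrm d\nu\\&=\Phi^\top\widehat\theta+\widehat u^\top\{\omega-(I-\gamma A)\widehat\theta\}=v-Q.\end{aligned}\tag{15}$$
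Now use (10) and the conditional independence of $\widehat u$ and $\widehat\theta$. On $\mathcal G$ we obtain
$$\mathbb E_X\widetilde v=\sum_{t<2L}\gamma^t\Phi^\top A^t\omega .\tag{16}$$
This differs from $v$ by at most $H\gamma^{2L}\le Hn^{-16}$.

**Part (b).** Put $f=\widehat h_2-h_2$. By (15) and $\mathbb E[h_2\mid x]=0$,
$$\widetilde v^{(1)}-v-\mathbb E_4\psi=-Q+\mathbb E_4\Big[(\widehat h_1-h_1)\varepsilon+f(x,s')-\int f(x,\cdot)\varrho(x,\cdot)\,\mathrm dp\Big].$$
Given $X$ and the first three folds, the last average has independent centered terms. Since $\Omega\le1$ and $\varrho\le\kappa$, its conditional variance is at most
$$\frac1m\Big\{\mathbb E_4(\widehat h_1-h_1)^2+\kappa\int\mathbb E_4f(\cdot,s')^2\,p(\mathrm ds')\Big\}.$$
Apply Lemmas B.1 and B.2, average over the rotations by convexity, and use $\|u\|_*^2\le\kappa\mathcal V$.

**Part (c).** Put $Y=\sqrt n(\widetilde v-v)$ and $Z=n^{-1/2}\sum_i\psi(O_i)$. We first compute their conditional covariance.

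Identity (16) uses only linearity of the conditional laws at the observed pairs, together with $\nu(\mathcal S)=\mathbf 1_d$. It therefore holds under the tilt of Lemma A.1(iii), with $A_\tau,\omega_\tau$ in place of $A,\omega$. Given $X$ in $\mathcal G$, the estimator is bounded. The likelihood ratio is a polynomial in $\tau$ with derivative $\sum_i\psi(O_i)$ at zero. Differentiating (16) gives
$$\mathbb E_X[YZ]=\sum_{t<2L}\dot v_t\le\mathcal V+CL\gamma^{2L}\sqrt D\|u\|_*\le\mathcal V(1+C/n).$$

Also $\mathbb E[1_{\mathcal G^c}Z^2]\le CD\mathcal Vn^{-8}$, by $\mathbb E[\psi\mid x]=0$ and Lemma A.1(i). The identity $Y^2=(Y-Z)^2+2YZ-Z^2$ and part (b) now yield
$$\mathbb E[1_{\mathcal G}Y^2]\le\mathcal V(1+C\delta_n).$$
Clipping to $[0,H]$ cannot increase the error. After clipping, $\mathcal G^c$ contributes at most $H^2n^{-7}\le C\mathcal V/n$. ∎

### B.4. Proof of Corollary 4.2

Under Assumption 3.1, the functions $h_1,h_2$ and the clipped pilots are bounded. Hence $\mathcal E_n\to0$, and Theorem 4.1(b) applies.

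Otherwise, fix $\kappa\ge\max\{D,10\}$. Define $h_1^\kappa,h_2^\kappa,\mathcal V^\kappa$ by (2), (3) and the last expression in (4), using $\Omega\vee\kappa^{-1}$ and $\varrho\vee\kappa^{-1}$. Put
$$\psi^\kappa=h_1^\kappa\varepsilon+h_2^\kappa-\mathbb E[h_2^\kappa\mid x].$$
Lemma B.2 uses only that the two denominators lie in $[1/\kappa,\kappa]$. The variance bound in part (b) uses only the upper bounds on the true $\Omega$ and $\varrho$. So $\widetilde v$ is asymptotically linear with influence function $\psi^\kappa$.

Lemma A.1(ii) gives $\mathbb E[\psi^\kappa\psi]=\mathcal V$. Since $\mathbb E(\psi^\kappa)^2\le\mathcal V^\kappa$,
$$\mathbb E(\psi^\kappa-\psi)^2\le\mathcal V^\kappa-\mathcal V .$$
As $\kappa\to\infty$, we have $\Gamma^\kappa\uparrow\Gamma$ and $\Delta^\kappa\uparrow\Delta$, with $(\Delta^\kappa)^{-1}\preceq D\Sigma^{-1}$. Dominated convergence gives $\mathcal V^\kappa\to\mathcal V$. A diagonal argument finishes the proof. ∎

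### B.5. Proof of Proposition 4.3 and the Upper Bounds

**The transition pilot.** Let $p_j=p(\mathcal S_j)>0$ and $P_j(x)=P(\mathcal S_j\mid x)$. For $\mu$-almost every $x$, the ratio $P_j(x)/p_j$ lies in $[1/\kappa,\kappa]$. Write the pilot before clipping as $\widehat P_j(x)/\widehat p_j$.

On $\mathcal G$, the least-squares estimate $\widehat P_j(x)$ is conditionally unbiased, with variance at most $2\kappa Dp_j/m$. Also $\mathbb E(\widehat p_j-p_j)^2\le p_j/m$. After clipping,
$$\Big|\widehat\varrho-\frac{P_j}{p_j}\Big|\le C\,\frac{|\widehat P_j-P_j|+|\widehat p_j-p_j|}{p_j}.$$
This is direct if $\widehat p_j\ge p_j/2$, and follows from boundedness otherwise. Thus, almost everywhere with $s'\in\mathcal S_j$,
$$\mathbb E\{\widehat\varrho(x,s')-\varrho(x,s')\}^2\le C\{\epsilon^2+D/(np_j)\}.$$
Multiply by $h_2^2$ and integrate, using Lemma A.1(i). The contribution to $\mathcal E_n$ is at most $C(\epsilon^2+JD/n)$.

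**The variance pilot.** Consider a cell of positive mass that contains $N$ observations, and condition on $X$ in $\mathcal G$. If $N\ge1$, the average of the true $\varepsilon_i^2$ has variance at most $1/N$. Its mean is within $\epsilon$ of $\Omega(x)$ throughout the cell.

Replacing $\varepsilon_i$ by its residual changes the square by at most $2|\phi(x_i)^\top(\widehat\omega-\omega)|$, where $\widehat\omega$ is the least-squares estimate. This change has second moment at most $CD/n$. If $N=0$, the error is bounded by a constant. Finally, $\mathbb E[1/(N\vee1)]\le2\kappa J|\mathcal A|/m$. So, $\mu$-almost everywhere,
$$\mathbb E\{\widehat\Omega(x)-\Omega(x)\}^2\le C\{\epsilon^2+(D+J|\mathcal A|)/n\}.$$
Integrating against $h_1^2\,\mathrm d\mu$ proves Proposition 4.3.

For Theorem 3.2, partition $\mathcal S$ into singletons, so that $\epsilon=0$. Then combine Theorem 4.1(c) with Proposition 4.3 and the bound $\delta_n\le C$. For Theorem 3.3, use $J\asymp(n/d)^{k/(2\alpha+k)}$ equal cubes, so that $\epsilon\le CJ^{-\alpha/k}$. ∎

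### B.6. Proof of Theorem 5.1

Let $\mu_4$ be the empirical law of $x$ in $\mathcal D_4$. Then $\widehat{\mathcal V}^{1/2}$ is the $L^2(\mu_4\otimes\widehat p)$ norm of the pair $(\widehat h_1\widehat\Omega^{1/2},\widehat h_2\widehat\varrho^{1/2})$. Let $\check{\mathcal V}^{1/2}$ be the same norm of $(h_1\Omega^{1/2},h_2\varrho^{1/2})$. The triangle inequality, Lemma B.2 and the definition of $\mathcal E_n$ give
$$\mathbb E\big[1_{\mathcal G}(\widehat{\mathcal V}^{1/2}-\check{\mathcal V}^{1/2})^2\big]\le C\mathcal V\delta_n .$$

The variable $\check{\mathcal V}$ is a two-sample average of a nonnegative kernel with mean $\mathcal V$ and supremum at most $CD\mathcal V$. Its variance is therefore at most $CD\mathcal V^2/n$. Hence
$$\mathbb E\big[1_{\mathcal G}\{(\widehat{\mathcal V}/\mathcal V)^{1/2}-1\}^2\big]\le C\delta_n .$$

We may assume $\delta_n\le1/8$. By Markov's inequality and Theorem 4.1(b), with probability at least $1-C\delta_n^{1/3}$,
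$$|(\widehat{\mathcal V}/\mathcal V)^{1/2}-1|\le\delta_n^{1/3},\qquad|Y-Z|\le\mathcal V^{1/2}\delta_n^{1/3}.$$
Since $|\psi|\le C\sqrt{D\mathcal V}$, the Berry–Esseen theorem bounds the Kolmogorov distance from $Z/\sqrt{\mathcal V}$ to the standard normal by $C\sqrt{D/n}$. Finally, $|F_{\mathcal N}(y(1+a)+a')-F_{\mathcal N}(y)|\le C(|a|+|a'|)$ for $|a|\le\frac12$, uniformly in $y$. Combining these bounds proves the theorem. ∎

## C. Auxiliary Results

**Lemma C.1** (Tropp, 2012, Theorem 1.1, specialized). *Let $M_1,\dots,M_N$ be independent positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $D$. With probability at least $1-2d\,e^{-N/(10D)}$, their average lies between $\frac12I$ and $\frac32I$.*

We apply this lemma to $M_i=\Sigma^{-1/2}\phi(x_i)\phi(x_i)^\top\Sigma^{-1/2}$.

**Lemma C.2** (van Trees inequality; Gill & Levit, 1995). *Let $(P_t)_{|t|\le t_0}$ be a smooth family of positive laws on a finite set, with Fisher information $I(t)$, and let $v(t)$ be smooth. Let $w$ be a continuously differentiable probability density on $[-t_0,t_0]$ that vanishes at the endpoints. Then every estimator satisfies*
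$$\int\mathbb E_t\{\widehat v-v(t)\}^2w(t)\,\mathrm dt\ge\frac{\big(\int v'w\big)^2}{\int Iw+\int w'^2/w}.$$

By Jensen's inequality, the same bound holds for randomized estimators.
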